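# On the ergodicity of the Elo expected score for 2 players: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two players with independent Bernoulli(p) scores and the logistic bonus function, Krifa, Spinelli and Junca showed that the temporal mean of the Elo expected score tends to $p$ almost surely, at the rate $\sqrt{\ln\ln N/N}$. Their proof first estimates how fast the ratings can grow. We remove this step: it is enough to cut the sum at the last time the rating difference is above a fixed level. The proof holds for every K-factor and every $p\in[0,1]$. It also applies to any nondecreasing symmetric bonus function under a tail condition, which we show to be necessary.

**AMS Classification:** 60J20, 60F15

**Key words:** Elo, Bernoulli model, ergodicity, iterated logarithm, last visit.

**Contents**

1. Introduction
2. Ergodicity for 2 players
3. Remarks on the bonus function

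## 1 Introduction

The Elo system [5] predicts the score of a match from the ratings of the two opponents, then corrects the ratings in proportion to the prediction error. With a constant K-factor and random results the ratings keep fluctuating, so one asks whether the predictions are right on average. Stationary laws of Elo chains are studied by Markov chain methods in [1, 3, 10].

For 2 players, Krifa, Spinelli and Junca give an answer with an almost sure rate [8, Proposition 2.3]. This is the main result proved in their report. Most of the work goes into a preliminary estimate, the logarithmic growth of the highest possible rating [8, Proposition 2.2]. This note contains the following, for 2 players in the Bernoulli model.

- A proof of their ergodic result which needs no bound on the ratings, no Lyapunov function and no contractivity. Apart from a standard coin-tossing estimate, also proved here, it consists of one identity and one inequality.
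- The exact condition on a nondecreasing symmetric bonus function for this result to hold. The same proof covers all these cases.
- A short separate proof of the logarithmic growth, for the logistic function.

We fix the notation below. Section 2 gives the whole proof and compares it with earlier arguments. Section 3 contains the two complements, which the proof does not use.

### 1.1 The Elo update for 2 players

Players $i$ and $j$ have ratings $R_i^n$ and $R_j^n$ before match number $n\ge 0$. In this match, player $i$ scores $S^n$ and takes $K\,(S^n-b(R_i^n-R_j^n))$ points from player $j$.

- The K-factor is any number $K>0$, and the initial ratings are arbitrary.
- The bonus function $b:\mathbb R\to[0,1]$ is nondecreasing and symmetric, that is $b(x)+b(-x)=1$.

The standard choice, on which the proof in [8] relies, is the logistic function

$$b(x)=\frac1{1+e^{-cx}},\qquad c=\frac{\ln 10}{400}. \tag{1}$$

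The sum of the two ratings is constant, and their difference $D^n=R_i^n-R_j^n$ obeys

$$D^{n+1}=D^n+2K\,\big(S^n-b(D^n)\big). \tag{2}$$

### 1.2 Bernoulli scores

The scores $S^n$ are independent, equal to $1$ with probability $p\in[0,1]$ and to $0$ otherwise. We write

$$W_n=\sum_{0\le k<n}(S^k-p),\qquad B_n=\sum_{0\le k<n}\big(b(D^k)-p\big),\qquad L_N=\sqrt{N\ln\ln N}\quad(N\ge3).$$

The goal is $B_N=O(L_N)$ almost surely. Exchanging the players replaces $p$ by $1-p$ and changes the signs of $D^n$, $W_n$ and $B_n$.

## 2 Ergodicity for 2 players

### 2.1 The observed scores

The only probabilistic input is the easy half of the law of the iterated logarithm, without its sharp constant. It does not involve the ratings. The full law is quoted in [8]. We recall the classical proof of the part we need (see [4, 7] for the tools).

**Proposition 2.1 (Coin tossing)** *Almost surely, $W_N^*:=\max_{n\le N}|W_n|=O(L_N)$.*

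**Proof:** The variable $S^n-p$ is centered and lies in $[-1,1]$, so convexity gives $\mathbb E\,e^{\lambda(S^n-p)}\le\cosh\lambda\le e^{\lambda^2/2}$. Doob's inequality states that $P(\max_{n\le N}Y_n\ge y)\le \mathbb E\,Y_N/y$ for a nonnegative submartingale $(Y_n)$ and $y>0$. With $Y_n=e^{\lambda W_n}$ and $\lambda=\pm2L_N/N$, it gives

$$P(W_N^*\ge 2L_N)\le 2e^{-2L_N^2/N}=\frac{2}{(\ln N)^2}.$$

This is summable along the powers of 2, and every interval $[N,2N]$ contains such a power. By the Borel–Cantelli lemma, almost surely $W_N^*\le 2L_{2N}=O(L_N)$ for large $N$. $\square$

### 2.2 The expected scores

**The tail condition** We ask that, for some constant $C\ge0$ and all large $x$,

$$b(-x)\le\min(p,1-p)+C\,\frac{\ln\ln x}{x}. \tag{3}$$

The logistic function satisfies (3) for every $p\in[0,1]$, because $b(-x)\le e^{-cx}$. If $0<p<1$, every bonus function with $b(-\infty)=0$ satisfies it with $C=0$. So the next statement contains [8, Proposition 2.3].

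**Proposition 2.2 (Ergodicity of the expected score)** *Under (3), for every $K>0$ and all initial ratings,*

$$\frac1N\sum_{0\le n<N}b(R_i^n-R_j^n)=p+O\left(\sqrt{\frac{\ln\ln N}{N}}\right)\quad a.s. \tag{4}$$

The idea is the following. When the rating of player $i$ is not very low, the predictions made so far cannot total much more than the actual scores. While the rating is very low, the new predictions are too small to build up an excess.

**Proof:** Summing (2) gives, for every $m$,

$$B_m=W_m+\frac{D^0-D^m}{2K}. \tag{5}$$

Let $N$ be large, so that $L=L_N$ satisfies $\max(3,|D^0|)\le L\le N$ and (3) holds at $x=L$. Let $m$ be the last time in $\{0,\dots,N-1\}$ with $D^m\ge -L$. It exists since $D^0\ge-L$.

By (5), $B_m\le W_m+L/K$. For $m<n<N$ we have $D^n<-L$, hence

$$b(D^n)-p\le b(-L)-p\le C\,\frac{\ln\ln N}{L}=\frac{CL}{N}.$$

The term of index $m$ is at most $1$. Adding the three parts,

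$$B_N\le W_N^*+\frac LK+1+CL. \tag{6}$$

Exchanging the players gives the same bound for $-B_N$. Proposition 2.1 now yields $B_N=O(L_N)$ almost surely, which is (4). $\square$

### 2.3 Comparison with earlier arguments

**Growth bounds** The identity (5) comes from [8], where it is used at $m=N$. One must then bound $D^N$. This is done there by reducing to a winning streak through the contractivity assumption $2K\sup b'<1$, expanding the logistic function at infinity, and studying a recurrence for $D^n/\ln n$.

Later work offers shorter growth bounds. Shah counts the matches that a winning streak spends in each unit interval [12, Theorem 1]. One can also square the update, as in [12, Lemma 4] and [2], which gives $D^N=O(\sqrt N)$ when $x\,b(-x)$ is bounded for $x>0$.

Each of these routes needs an estimate of $D^N$ valid for all sequences of results. We use (5) at a time when the required bound on $D^m$ holds by definition, so this step disappears. This also widens the result. If $b(-x)\sim x^{-1/2}$, a winning streak takes $D^N$ to the order $N^{2/3}$, which is too large to give (4). Proposition 2.2 still applies when $0<p<1$.

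**Barriers** The closest idea we know is the one-dimensional barrier argument of Gibbs and Candès [6] and of Angelopoulos, Jordan and Tibshirani [2]: a sequence with bounded steps stays bounded if all its steps point inwards outside some interval. For the logistic function this requires scores in $[\varepsilon,1-\varepsilon]$ (see also [11]), which excludes wins and losses. In (6) the barrier acts only on the mean step $p-b(D^n)$, and the randomness is left in $W$. Cutting a path at a last visit is itself a classical device, familiar from the study of Lindley's queue [9]. What we add is its use in (5) in place of a growth bound.

## 3 Remarks on the bonus function

### 3.1 The tail condition is necessary

Within the model of Section 1, the proof above covers every case in which (4) is true.

**Proposition 3.1 (Converse)** *If (4) holds with positive probability, then (3) holds.*

For instance, (4) fails when $p=1$ and $b(-x)\sim x^{-1/2}$.

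**Proof:** Fix an outcome for which $B_N$ and $W_N$ are both $O(L_N)$. By (5), there is $A>0$ such that $|B_N|\le AL_N$ and $\max_{n<N}|D^n|\le AL_N$ for large $N$. The numbers $b(D^n)$, $n<N$, then lie between $b(-AL_N)$ and $1-b(-AL_N)$. So does their mean $p+B_N/N$. Hence

$$b(-AL_N)\le\min(p,1-p)+\frac{AL_N}{N}.$$

For large $x$, choose $N$ with $AL_N\le x<AL_{N+1}$. Then $b(-x)\le b(-AL_N)$. As $x\to\infty$ we have $x\sim AL_N$ and $\ln\ln x\sim\ln\ln N$, so

$$\frac{L_N}N=\frac{\ln\ln N}{L_N}\sim A\,\frac{\ln\ln x}{x}.$$

This gives (3). $\square$

### 3.2 The logistic function

The growth estimate [8, Proposition 2.2] is no longer needed, but it has its own interest. It follows quickly by looking at the predicted odds $e^{cD^n}$. For a winning streak from equal ratings, in normalized units, the error $O(1)$ below is due to Shah [12, Theorem 1]. The odds are, up to a factor, the leading term of his function $\int_0^x dt/b(-t)$.

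**Proposition 3.2 (Logarithmic growth)** *Let $b$ be the logistic function (1), let $K>0$ and $p>0$, and fix the initial ratings. Then*

$$\max_{\omega}R_i^N(\omega)=\frac{\ln N}{2c}+O(1).$$

In particular, the set of possible rating differences is unbounded, as in [8, Proposition 2.1].

**Proof:** Put $u_n=e^{cD^n}$, $a=e^{2Kc}$ and $\theta_n=1-b(D^n)$, so that $u_n\theta_n=b(D^n)$. By (2), $u_{n+1}\le u_na^{\theta_n}$, with equality after a win. By convexity,

$$1+\theta\ln a\le a^\theta\le1+\theta(a-1)\qquad(0\le\theta\le1).$$

Thus $u_{n+1}\le u_n+a-1$ whatever the result. If player $i$ wins the first $N$ matches, which has probability $p^N>0$, then $D^n$ increases and $u_{n+1}\ge u_n+b(D^0)\ln a$ for $n<N$. Therefore

$$u_0+N\,b(D^0)\ln a\le\max_\omega u_N\le u_0+N(a-1).$$

Take logarithms and use $2R_i^N=R_i^0+R_j^0+D^N$. $\square$

## Conclusion

For 2 players with Bernoulli scores, the ergodic result of [8] follows from the coin-tossing estimate by cutting one sum at one well-chosen time. For a nondecreasing symmetric bonus function and any $K>0$, the rate (4) holds exactly under condition (3). This includes:

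- the logistic function, for every $p\in[0,1]$;
- every such bonus function with $b(-\infty)=0$, for $0<p<1$.

The result concerns the mean of $b(D^n)$. It does not address the separate conjecture of [8] on the mean of $D^n$.
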